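# On the Cost of Finding and Verifying the Maximum-Likelihood Means of a Normal Mixture with Known Covariances

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Suppose that positive proportions $\alpha_1,\dots,\alpha_m$ with sum 1 and positive-definite $n\times n$ matrices $\Sigma_1,\dots,\Sigma_m$ are known. For a vector of means $\bar\mu=(\mu_1,\dots,\mu_m)$, let $p_i$ be the density of $N(\mu_i,\Sigma_i)$, and set

$$p(x)=\sum_{i=1}^m\alpha_i\,p_i(x),\qquad x\in\mathbb R^n .$$

Independent observations are available on a random variable $x$ whose density $p^o$ has this form, with unknown means $\bar\mu^o$. The expected log-likelihood $L(\bar\mu)=E\log p(x)$ is greatest exactly when $p=p^o$. In their large-sample form, the likelihood equations for the proportions, means, and covariances are, for $i=1,\dots,m$,

$$E\Big[\frac{p_i(x)}{p(x)}\Big]=1,\tag{1.a}$$

$$E\Big[\frac{p_i(x)}{p(x)}\,(x-\mu_i)\Big]=0,\tag{1.b}$$

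$$E\Big[\frac{p_i(x)}{p(x)}\,\big\{(x-\mu_i)(x-\mu_i)^T-\Sigma_i\big\}\Big]=0.\tag{1.c}$$

Walker [20] studied the iteration based on (1.b), now known as the EM algorithm for the means. He gave conditions for its local convergence when $m=2$ or the components are widely separated, and he assumed that the parameters are confined to a set on which the likelihood equations characterize a maximum. Two questions remain. How much work is needed to find the global maximum? And how can one recognize it once it has been found?

Walker's calculation suggests an answer to the second question. It relies on (1.a) and (1.c), which the iteration does not enforce and which can therefore serve as checks. Indeed, (1.c) says that the Hessian of $L$ is minus the second moment of the score, the identity behind the test for a global maximum of Gan and Jiang [13].

Much is known about neighboring problems. If all the $\Sigma_i$ are equal and known, Diakonikolas and Kane [5] estimate $p^o$ to accuracy $\varepsilon$ in quasi-polynomial time. They achieve time polynomial in $n$, $m$, and $1/\varepsilon$ when the means lie in a ball of radius $O(\sqrt{\log m})$ [6], and the recent preprint [10] removes this restriction.

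If the covariances are unknown, the general algorithm of Moitra and Valiant [17] has an exponent that grows with $m$. In high dimensions, procedures that use only averages of the data then have cost $n^{\Omega(m)}$, even for widely separated components [8]; see [2] for a cryptographic counterpart. For a class of well-conditioned mixtures with unknown covariances, [21] gives a quasi-polynomial algorithm whose exponent grows with the conditioning, and records a lower bound $n^{\Omega(\log m/\log\log m)}$. The hard examples of [2] and [8] hide a direction in the covariances, and they become easy when the covariances are disclosed. The NP-hardness theorem of Tosh and Dasgupta [18] concerns arbitrary data, rather than observations from a mixture.

In this note, we show that the cost of Walker's problem lies strictly between these two cases, in the following sense.

* **A lower bound (Theorem 1).** Take equal proportions, and known covariances that each differ slightly from the identity in at most one entry. False means can satisfy all three likelihood equations up to a super-polynomially small error. In examples with $m\le n^2$ and $\varepsilon\ge 1/n$, finding or merely recognizing the maximum to accuracy $\varepsilon$ costs $n^{\Omega(\log m/\log\log m)}$. This is unconditional for statistical-query procedures. For general procedures, it is conditional on the hardness of sparse parity with noise.
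* **A nearly matching upper bound (Theorem 2).** For arbitrary known covariances and proportions at least $1/M$, one can estimate $p^o$ and verify proposed means in time $(n+1)^{O(\log(M/\varepsilon))}$. No separation or conditioning is assumed.
* **Widely separated components (Theorem 3).** Under the same assumptions, the means themselves can be found in this time if the pairwise overlaps are polynomially small in $M/\varepsilon$. They can be found in polynomial time if the overlaps are also exponentially small in a fixed power of $M$.

Theorem 1 is the principal result. It shows that the polynomial-time results for a common covariance cannot be extended, under the stated conditions, even to known covariances that are almost equal. Theorems 2 and 3 adapt known techniques, which are credited where they are used.

## 2. Preliminary discussion.

The letters $C$ and $c$ denote positive absolute constants, which may change from line to line, and $\varphi$ is the standard normal density in the dimension at hand. Time is counted in operations on real numbers, evaluations of elementary functions, draws of uniform or normal random numbers, and observations on $x$. We use the hypercontractive inequality [14]: a polynomial $f$ of degree at most $d$ in a normal vector satisfies

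$$\|f\|_r\le (r-1)^{d/2}\|f\|_2\qquad (r\ge2).\tag{2}$$

We consider three tasks at accuracy $\varepsilon\in(0,1)$.

* *Maximization:* produce, with probability at least $9/10$, means $\bar\mu$ with $L(\bar\mu^o)-L(\bar\mu)\le\varepsilon^2/2$.
* *Density estimation:* produce, with probability at least $9/10$, a function $f$ with $\|f-p^o\|_1\le\varepsilon$. The time to evaluate $f$ is included in the running time.
* *Verification:* given $\bar\mu$, accept if $p=p^o$ and reject if $\|p-p^o\|_1\ge\varepsilon$, in each case with probability at least $2/3$.

By Pinsker's inequality, maximization accomplishes density estimation. Density estimation at accuracy $\varepsilon/8$ accomplishes verification at accuracy $\varepsilon$. Indeed, $\int(1-f_+/p)_+\,p$ is then within $\varepsilon/8$ of $\frac12\|p-p^o\|_1$, and it can be estimated by $O(\varepsilon^{-2})$ simulated draws from $p$, without further data. Lower bounds for verification therefore apply to all three tasks.

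For widely separated components, the likelihood equations themselves are a sound check. Since $\log p\ge\sum_i(\alpha_ip_i/p)\log(\alpha_ip_i)$ and $\log p_i$ is quadratic, any solution of (1.a)–(1.c) satisfies

$$L(\bar\mu)\ge\sum_i\alpha_i\int p_i\log(\alpha_ip_i).$$

The right side does not depend on $\bar\mu$. It falls short of $L(\bar\mu^o)$ by the conditional entropy of the true component label given $x$, which is small when the components are widely separated. Theorem 1 shows what can happen otherwise.

A *statistical query* of tolerance $\tau$ is a function $f:\mathbb R^n\to[-1,1]$, which may be answered by any number within $\tau$ of $Ef(x)$; see [11]. A statistical-query procedure sees the data only through such queries, chosen adaptively, and must succeed for all admissible answers. This models procedures built on sample averages, for which tolerance $\tau$ corresponds to about $\tau^{-2}$ observations.

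In the *$k$-sparse parity problem* in $\nu$ variables, one receives independent vectors $\xi\in\{\pm1\}^\nu$. One must decide whether they are uniform, or have probabilities $2^{-\nu}(1+\frac12\prod_{a\in S}\xi_a)$ for some unknown set $S$ of size $k$. This is the decision form of learning a sparse parity with noise rate $1/4$. For $k=O(\log\nu)$, it is conjectured to require time $\nu^{\Omega(k)}$; see [19] for algorithms.

Define the heat polynomials $h_j$ by

$$e^{yz-vz^2/2}=\sum_{j\ge0}h_j(y,v)\frac{z^j}{j!}.$$

Our lower bound rests on the following fact, which is proved in an appendix.

**Lemma 1:** *For every integer $D\ge3$, there is a list of $q\le CD^{10}$ points $(y_l,v_l)\in[-1,1]\times[0,1]$, repetitions allowed, which is invariant under $y\mapsto-y$, begins with $(D^{-2},0)$ and $(-D^{-2},0)$, and satisfies*

$$\sum_{l=1}^q h_j(y_l,v_l)=0,\qquad j=1,\dots,D.$$

Fix $0<s\le1/10$, and put $\theta=sD^{-2}$. Let $e_1,\dots,e_n$ be the standard basis. A *block of direction $a$ placed at $u\in\mathbb R^n$* is the list of $q$ components

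$$N\big(u+sy_le_a,\ I-s^2v_l\,e_ae_a^T\big),\qquad l=1,\dots,q.$$

Its covariances do not depend on $u$. Its first two components are $N(u\pm\theta e_a,I)$, and we call them its *outlets*. We claim that

$$\big\|\,(\text{sum of the densities in the block})-q\,\varphi(\cdot-u)\big\|_1\le q\,e^{-D}.\tag{3}$$

It suffices to check this for $n=1$ and $u=0$. The Hermite polynomial $He_j$ has expectation $s^jh_j(y,v)$ under $N(sy,1-s^2v)$. Moreover, $h_j(y,v)=E(y+i\sqrt v\,G)^j$ with $G$ standard normal, so $|h_j|\le(2\sqrt j)^j$ on $[-1,1]\times[0,1]$. By Parseval's identity, the ratio of the block's average density to $\varphi$ differs from 1, in squared $L^2(\varphi)$ norm, by at most

$$\sum_{j>D}\frac{s^{2j}(4j)^j}{j!}\le\sum_{j>D}(4es^2)^j\le e^{-2D}.$$

This gives (3).

Our upper bounds start from rough guesses at the means. Results of the following kind are due to Diakonikolas, Kane, and Stewart [9] and to Kothari, Steinhardt, and Steurer [16]. For completeness, we give a proof, which follows the difference-of-pairs method of [7].

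**Lemma 2:** *Let $M\ge2$ and $t\ge1$ be integers, and suppose that every $\alpha_i\ge1/M$. In time $(n+1)^{O(t)}M^{O(1)}$, one can compute for each $i$ a list of $O(M\log M)$ points. With probability at least $49/50$, for every $i$ the $i$th list contains a point $a$ with*

$$|\Sigma_i^{-1/2}(a-\mu_i^o)|\le R,\qquad R=C\sqrt t\,M^{3/t}.$$

**Proof:** Fix $i$, and change coordinates so that $\Sigma_i=I$. Take observations $x_1,\dots,x_N$, with $N$ a multiple of $2M$. Let $G$ consist of the first $N/2M$ indices drawn from component $i$, and let $\bar x$ be the mean of these observations.

Let $Z\sim N(0,2I)$. For a suitable $N=(n+1)^{O(t)}M^{O(1)}$, the following hold except with probability $1/(100M)$: the set $G$ exists, $|\bar x-\mu_i^o|\le1$, and

$$\sum_{k,l\in G}f(x_k-x_l)^2\le2|G|^2\,Ef(Z)^2\tag{4}$$

for all polynomials $f$ of degree at most $t$. To obtain (4), use an orthonormal Hermite basis, which has at most $(n+1)^t$ members. By (2) and the independence of disjoint pairs, each entry of the empirical Gram matrix has mean-square error $O(9^t/|G|)$. Chebyshev's inequality then applies.

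Start with weights $w_{kl}=1$ for $1\le k,l\le N$. Suppose that some homogeneous $f$ of degree $t$, with $Ef(Z)^2=1$, has $\sum w_{kl}f(x_k-x_l)^2>32N^2$; such an $f$ can be found by linear algebra. Multiply each positive $w_{kl}$ by $1-f(x_k-x_l)^2/F$, where $F$ is the largest value of $f(x_k-x_l)^2$ over pairs of positive weight. Repeat as long as possible.

The weights stay symmetric, and there are at most $N^2$ rounds. Each round removes at least $32N^2/F$ of the total weight, and at most $2|G|^2/F$ from $G\times G$. Since the total weight starts at $N^2$, at the end we have

$$\sum_{k,l\in G}(1-w_{kl})\le\frac{|G|^2}{16},\qquad \sum_{k,l}w_{kl}\,\big(v^T(x_k-x_l)\big)^{2t}\le32N^2(4t)^t\tag{5}$$

for every unit vector $v$.

Put $c_{kl}=N^{-1}\sum_r w_{kr}w_{lr}$ and $\gamma=(2M)^{-3}/64$, and call $k$ and $l$ *linked* if $c_{kl}\ge\gamma$. Writing $x_k-x_l=(x_k-x_r)+(x_r-x_l)$ and using (5), we get

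$$\sum_{k,l\ \text{linked}}\big(v^T(x_k-x_l)\big)^{2t}\le32\gamma^{-1}N^2(16t)^t.\tag{6}$$

For each $r$, let $U_r$ be the set of $k$ for which the sum of $w_{rl}$, over all $l$ not linked to $k$, is at most $|G|/4$. This set is computable, since $|G|$ is known.

We have $\sum_r\sum_{k,l\text{ not linked}}w_{rk}w_{rl}\le\gamma N^3$. With (5), this shows that at least half of the $r\in G$ satisfy

$$\sum_{k\in G}(1-w_{rk})\le\frac{|G|}4,\qquad\sum_{k,l\ \text{not linked}}w_{rk}w_{rl}\le\frac{4\gamma N^3}{|G|}=\frac{|G|^2}{16}.$$

For such an $r$, we have $\sum_{k\notin U_r}w_{rk}\le|G|/4$, and hence $|U_r|\ge|G|/2$. Also, every $k\in U_r$ is linked to at least $|G|/2$ indices $l\in G$. Write $x_k-\bar x=(x_k-x_l)+(x_l-\bar x)$, and average over these $l$. Apply (6) to the first term, and (4) with Jensen's inequality to the second. This gives

$$\frac1{|U_r|}\sum_{k\in U_r}\big(v^T(x_k-\bar x)\big)^{2t}\le CM^5(64t)^t$$

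for every unit $v$. The mean of the observations in $U_r$ therefore lies within $R$ of $\mu_i^o$.

List the means of the non-empty sets $U_r$ for $\lceil4M\log(100M)\rceil$ random indices $r$. A suitable index is included except with probability $1/(100M)$. Since $m\le M$, the lemma follows.

For each point $a$ of the $i$th list, we call the density of $N(a,\Sigma_i)$ an *anchor of type $i$*. The total number $K$ of anchors is at most $CM^3$. In the proofs below, we assume that Lemma 2 has succeeded, let $g_i$ denote an anchor of type $i$ centered within $R$ of $\mu_i^o$, and use fresh observations. The algorithms do not know which anchors are the $g_i$.

## 3. A lower bound for verification.

A block is almost indistinguishable from a single normal density with identity covariance, although it contains two displaced copies of that density. These copies can be replaced in turn by blocks of another direction. After $k$ steps, one reaches the vertices of a $k$-dimensional cube with almost no change in the mixture density. The cube is determined by the means alone, so the covariances reveal nothing about it.

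Throughout this section, $\nu=\lfloor n/2\rfloor$, and $S$ ranges over the $k$-element subsets of $\{1,\dots,\nu\}$.

**Theorem 1:** *There is a constant $C$ such that the following holds for all sufficiently large $n$ and all integers $k$ with $4\le k\le\log n$. Put $\varepsilon=(\log n)^{-Ck}$. There exist*

* *a number $m$ with $n\le m\le n(\log n)^{Ck}$, the proportions being $\alpha_i=1/m$;*
* *diagonal covariances $\Sigma_1,\dots,\Sigma_m$, independent of $S$, each differing from $I$ in at most one entry and by at most $(\log n)^{-2}$;*
* *vectors of means $\bar\mu^*$ and $\bar\mu^S$, each individual mean having length at most $4\sqrt{\log n}$,*

*whose mixture densities $p^*$ and $p^S$ have the following properties.*

*(i) $\|p^S-p^*\|_1\ge\varepsilon$ for every $S$.*

*(ii) If the true means are $\bar\mu^S$, then $\bar\mu^*$ satisfies (1.a), (1.b), and (1.c) with an error of at most $\exp(-\frac13\log^3n)$ in each entry.*

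*(iii) No procedure making at most $n^{k/4}$ statistical queries of tolerance $n^{-k/4}$ performs verification of $\bar\mu^*$ at accuracy $\varepsilon$.*

*(iv) If any procedure performs this verification in time $T\le n^k$, then the $k$-sparse parity problem in $\nu$ variables can be solved, with success probability at least $3/5$, in time $(T+m)n^{O(1)}$. The reduction uses a table of $(\log n)^{O(1)}$ numbers that depends only on $n$.*

**Proof:** Take $D=\lceil\log^3n\rceil$ and $s=1/\log n$ in the definition of a block. Then $q$ and $1/\theta$ are at most $(\log n)^C$. The components of the mixture are those of

$$J=\sum_{j=1}^k2^{j-1}q^{k-j}$$

blocks of each direction $a=1,\dots,\nu$. Thus $m=\nu m_0$, where $m_0=qJ$ lies between $k2^k$ and $kq^k$. This fixes the covariances.

Put $z_r=3\sqrt{\log n}\;e_{\nu+r}$ for $r=1,\dots,\nu$. To define $\bar\mu^*$, place all the blocks of direction $r$ at $z_r$. By (3),

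$$\|p^*-P^*\|_1\le e^{-D},\qquad P^*(x)=\frac1\nu\sum_{r=1}^\nu\varphi(x-z_r).\tag{7}$$

Now let $S=\{a_1,\dots,a_k\}$, and read sums $a+r$ of directions modulo $\nu$. For each $r$, consider the binary tree whose nodes at depth $j=0,\dots,k$ are the points

$$z_r+\theta(\sigma_1e_{a_1+r}+\dots+\sigma_je_{a_j+r}),\qquad\sigma_1,\dots,\sigma_j=\pm1.$$

We define $\bar\mu^S$ in three steps.

First, for $j=1,\dots,k$, place $q^{k-j}$ blocks of direction $a_j+r$ at each node of depth $j-1$ in the $r$th tree. For each $j$, a given direction equals $a_j+r$ for exactly one $r$. Hence exactly $J$ blocks of each direction are used. At this stage, there are $q^{k-j}$ outlets centered at each node of depth $j\ge1$.

Second, for $1\le j<k$, move the means of all outlets at depth $j$ to the root $z_r$. Up to the error in (3), the $q^{k-j-1}$ blocks placed at a node $u$ of depth $j$ contribute $q^{k-j}\varphi(\cdot-u)$. This is exactly what is removed when the outlets centered at $u$ are moved. After this step, the densities belonging to the $r$th tree therefore sum to $m_0\varphi(\cdot-z_r)$, with an $L^1$ error of at most $m_0e^{-D}$.

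Third, consider the $2^k$ outlets at depth $k$, one at each leaf. Move each one with $\sigma_1\cdots\sigma_k=-1$ to the sibling leaf. This changes the sum by

$$\sum_{\sigma}\sigma_1\cdots\sigma_k\;\varphi\Big(x-z_r-\theta\sum_j\sigma_je_{a_j+r}\Big)=2^k\varphi(x-z_r)\,\chi_{S+r}(x),$$

where

$$\chi_S(x)=\prod_{a\in S}\psi(x_a),\qquad\psi(y)=e^{-\theta^2/2}\sinh\theta y.$$

Only means have been changed, and they have the stated length. With $\beta=2^k/m_0\le1/4$, we obtain

$$\|p^S-P^S\|_1\le e^{-D},\qquad P^S(x)=\frac1\nu\sum_{r=1}^\nu\varphi(x-z_r)\big[1+\beta\chi_{S+r}(x)\big].\tag{8}$$

The function $\psi$ is odd, with $\int\psi^2\varphi=\sinh(\theta^2)\le1$ and $\int|\psi|\varphi\ge\theta/2$. In particular, the $\chi_S$ are orthogonal in $L^2(\varphi)$ and have norm at most 1.

*Proof of (i).* Let $r(x)$ be the index $r\le\nu$ that maximizes $x_{\nu+r}$, and put $f_S(x)=\operatorname{sign}\chi_{S+r(x)}(x)$. Under $N(z_r,I)$, the index $r(x)$ is independent of the first $\nu$ coordinates, and it equals $r$ with probability at least $1-\nu n^{-9/4}\ge1/2$. Also, $\operatorname{sign}\chi_{S'}$ is orthogonal to $\chi_S$ when $S'\ne S$. By (7) and (8),

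$$\int f_S\,(p^S-p^*)\ge\frac\beta2\Big(\frac\theta2\Big)^k-2e^{-D}\ge\frac{\theta^k}{4m_0}\ge(\log n)^{-Ck}.$$

*Proof of (ii).* The equations hold exactly at $\bar\mu^*$ when $p^o=p^*$. Each error is therefore of the form $\int(p^S-p^*)(p_i^*/p^*)f$, where $f$ is 1 or an entry of $x-\mu_i^*$ or of $(x-\mu_i^*)(x-\mu_i^*)^T-\Sigma_i$.

By the symmetry in Lemma 1, $p^*$ is even in each of the first $\nu$ coordinates. Hence $(p_i^*/p^*)f$ is even in all but at most three of them. Every term of $P^S-P^*$ is odd in $k\ge4$ of them, and so contributes nothing.

The remainder $\Delta=(p^S-p^*)-(P^S-P^*)$ has $\|\Delta\|_1\le2e^{-D}$. Its absolute value is bounded by a positive combination, of total weight at most 3, of normal densities with covariances at most $I$ and means of length at most $4\sqrt{\log n}$. Thus $\int f^2|\Delta|\le C\log^2n$. Since $p_i^*/p^*\le m$, the Cauchy–Schwarz inequality bounds the error by $Cm\,e^{-D/2}\log n\le e^{-D/3}$.

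*Proof of (iii).* Put $\tau=n^{-k/4}$, so that $e^{-D}\le\tau/2$. Fix the internal randomness of the procedure, and answer each query $f$ by $\int fP^*$. By (7), these answers are admissible for $p^*$. For each query,

$$\int f\,(P^S-P^*)=\frac\beta\nu\sum_{r}\big\langle f(\cdot+z_r),\chi_{S+r}\big\rangle_{L^2(\varphi)}.$$

We now use the orthogonality argument of [1]. Choose $S$ uniformly at random, so that each $S+r$ is uniform as well. By Bessel's inequality, the quantity above has mean square at most $\binom\nu k^{-1}\le n^{-0.9k}$. It exceeds $\tau/2$ in absolute value for some query with probability at most

$$4\,n^{k/4}\,\tau^{-2}\,n^{-0.9k}=4n^{-0.15k}.$$

Outside this event, (8) shows that the same answers are admissible for $p^S$, and they lead to the same decision. Averaging over the internal randomness, we see that the procedure cannot accept with probability at least $2/3$ under $p^*$ and at most $1/3$ under every $p^S$.

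*Proof of (iv).* The table is the list of Lemma 1. From it, the covariances and $\bar\mu^*$ can be written down without knowledge of $S$.

Let $\tilde\psi$ be $\psi$ clipped to $[-1,1]$. The two functions agree for $|y|\le1/(2\theta)$, so $\int|\psi-\tilde\psi|\varphi\le e^{-D}/k$. One can draw from the density $\varphi(1\pm\tilde\psi)$ by drawing a standard normal $G$, keeping it with probability $(1\pm\tilde\psi(G))/2$, and negating it otherwise.

Convert each parity example $\xi$ into an observation as follows. With probability $1-2\beta$, replace $\xi$ by a uniform sign vector. Choose $r$ uniformly. Draw $x_{a+r}$ from $\varphi(1+\xi_a\tilde\psi)$, independently for $a=1,\dots,\nu$. Draw the other coordinates from $\varphi$, and add $z_r$.

Uniform examples produce the density $P^*$. Examples with hidden set $S$ produce $P^S$ with $\tilde\psi$ in place of $\psi$. These densities are within $2e^{-D}$ of $p^*$ and $p^S$, respectively. The verifier uses at most $T$ observations, and $Te^{-D}\to0$, so its answer solves the parity problem with probability at least $2/3-o(1)$. This completes the proof.

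Taking $k=\lfloor\log n/(C\log\log n)\rfloor$ gives $m\le n^2$, $\varepsilon\ge1/n$, and the bound $n^{\Omega(\log m/\log\log m)}$ of the introduction. Letting $k$ tend to infinity slowly gives a super-polynomial bound with $m=n^{1+o(1)}$ and $\varepsilon=n^{-o(1)}$. Because of the table, the conditional bound requires the parity conjecture for procedures that may take advice depending on $\nu$.

The difficulty is not a shortage of data. By Hoeffding's inequality, the $\binom\nu k$ statistics $f_S$ distinguish $p^*$ from all the $p^S$ with $O(\varepsilon^{-2}k\log n)$ observations.

## 4. Upper bounds for arbitrary known covariances.

We now show that no choice of known covariances makes verification much harder than this. The method is least squares in Hermite expansions about the anchors. For a common covariance, Hermite expansions are used for density estimation in [6], and local fits about anchors in [10].

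**Theorem 2:** *Let the known covariances be arbitrary, and suppose that every $\alpha_i\ge1/M$, where $M\ge2$ is an integer. Then density estimation and verification at accuracy $\varepsilon$ can be carried out in time $(n+1)^{O(\log(M/\varepsilon))}$.*

**Proof:** It suffices to treat density estimation. Apply Lemma 2 with $t=\lceil\log M\rceil$, so that $R^2\le C\log M$. Let $\bar g$ be the average of the $K$ anchors. Every anchor $g$ satisfies $g\le K\bar g$, and hence

$$\|gF/\bar g\|_{L^r(\bar g)}\le K\|F\|_{L^r(g)}\qquad(r\ge1).\tag{9}$$

Let $\Psi$ be the vector of all functions $gH/\bar g$, where $g$ is an anchor and $H$ runs through the orthonormal Hermite polynomials for $g$ of degree at most $d$. It has at most $K(n+1)^d$ entries.

In coordinates $y$ that are standard normal under $g_i$, we have $p_i^o/g_i=\exp(u^Ty-|u|^2/2)$ with $|u|\le R$. This function has $L^2(g_i)$ norm at most $e^{R^2/2}$. The part of its Hermite expansion beyond degree $d$ has squared norm at most $\sum_{j>d}R^{2j}/j!\le2^{-d}e^{2R^2}$. Take $d=\lceil C\log(M/\varepsilon)\rceil$. By (9), some coefficient vector $w$ with $|w|\le e^{R^2/2}$ satisfies

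$$\|w^T\Psi-p^o/\bar g\|_{L^2(\bar g)}\le K\,2^{-d/2}e^{R^2}\le\varepsilon/2.$$

Up to an additive constant, the square of the left side is

$$\Phi(w)=\int(w^T\Psi)^2\,\bar g-2\,E\big[w^T\Psi(x)\big].$$

Estimate the first term by simulated draws from $\bar g$, and the second by observations on $x$. By (2) and (9), each entry of $\Psi$ has $L^4(\bar g)$ norm at most $K3^{d/2}$, and $\|p^o/\bar g\|_{L^2(\bar g)}\le Ke^{R^2/2}$. Each coefficient of $\Phi$ is thus the mean of a quantity with variance $(M/\varepsilon)^{O(1)}$.

By Chebyshev's inequality, $(n+1)^{O(d)}$ draws give, with probability at least $0.99$, a convex quadratic that is within $\varepsilon^2/4$ of $\Phi$ on the ball $|w|\le e^{R^2/2}$. Minimize it over this ball to within $\varepsilon^2/4$, and call the result $\hat w$. Then $f=\bar g\,\hat w^T\Psi$ satisfies

$$\|f-p^o\|_1^2\le\|\hat w^T\Psi-p^o/\bar g\|^2_{L^2(\bar g)}\le\frac{\varepsilon^2}4+\frac{3\varepsilon^2}4,$$

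and the theorem is proved.

Our last result finds the means, with no starting values, when the components are widely separated. We measure overlap by the affinity $B(f,g)=\int\sqrt{fg}$, which has a closed form for normal densities. As in [20], separation may come from the means, the covariances, or both.

**Theorem 3:** *There is a constant $C$ with the following property. Let the known covariances be arbitrary, let $M\ge2$ and $t\ge1$ be integers, and suppose that every $\alpha_i\ge1/M$ and*

$$B(p_i^o,p_j^o)\le\rho=\varepsilon^C\exp(-C\,t\,M^{6/t})\qquad(i\ne j).$$

*Then in time $(n+1)^{O(t)}(M/\varepsilon)^{O(1)}$ one can compute means $\bar\mu$ such that, with probability at least $9/10$, some permutation $\pi$ satisfies*

$$\sum_{i=1}^m\big\|\alpha_ip_i-\alpha_{\pi(i)}p^o_{\pi(i)}\big\|_1\le\varepsilon.$$

For $t=\lceil\log M\rceil$, the hypothesis asks for affinities at most a fixed power of $\varepsilon/M$. For fixed $t$, the time is polynomial.

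**Proof:** Apply Lemma 2, and put $\kappa=c\,\varepsilon/M^6$ with $c$ small. We write $f(A)$ for $\int_Af$. By the Cauchy–Schwarz inequality,

$$\int|F|\,p_i^o\le e^{R^2/2}\Big(\int F^2g_i\Big)^{1/2},\tag{10}$$

and the same holds with $p_i^o$ and $g_i$ interchanged. Apply the latter form to the set $\{p_i^o\ge p_j^o\}$ and its complement. This gives $B(g_i,g_j)\le b$ for $i\ne j$, where $b=2e^{R^2/4}\rho^{1/4}$. For each anchor $g$, define

$$A_g=\{x:\ g(x)\ge g'(x)\text{ for every anchor }g'\text{ with }B(g,g')\le b\}.$$

Let $g=g_i$, with center $a$, and put $y=\Sigma_i^{-1/2}(x-a)$. The function $g1_{A_g^c}$ and the functions $g_j1_{A_g}$, $j\ne i$, are bounded by $g$ and have integrals at most $Kb$. By (10) and another use of the Cauchy–Schwarz inequality, every unit vector $v$ satisfies

$$\int(1+|v^Ty|)^2\,\big|p^o1_{A_g}-\alpha_ip_i^o\big|\le Ce^{R^2/2}(Kb)^{1/4}\le\kappa,\tag{11}$$

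provided that the constant in $\rho$ is large enough.

For every anchor $g$, say of type $i$ and center $a$, let $\mu_g$ be the sample estimate of $a+\alpha_i^{-1}E[(x-a)1_{A_g}]$. Let $f_g$ be $\alpha_i$ times the density of $N(\mu_g,\Sigma_i)$. By (11) and Chebyshev's inequality, $(ntM/\varepsilon)^{O(1)}$ observations ensure, with probability at least $0.99$, that $|\Sigma_i^{-1/2}(\mu_{g_i}-\mu_i^o)|\le2\kappa/\alpha_i$ for all $i$. Consequently,

$$\|f_{g_i}-\alpha_ip_i^o\|_1\le2\kappa,\qquad\|f_{g_i}-p^o1_{A_{g_i}}\|_1\le3\kappa.\tag{12}$$

We next discard false anchors. For each pair $g,g'$, divide $A_g\cap A_{g'}$ into two sets $W$, according to whether $f_g\ge f_{g'}$. Estimate all the numbers $p^o(A_g)$, $p^o(W)$, and $f_g(W)$ to within $\kappa$, with probability at least $0.99$. Retain $g$ if its estimate of $p^o(A_g)$ is at least $3/(4M)$ and, for all its sets $W$, the estimates of $p^o(W)$ and $f_g(W)$ differ by at most $5\kappa$. By (11) and (12), every $g_i$ is retained.

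Let $g$ be any retained anchor. Then $p^o(A_g)\ge1/(2M)$, so $\alpha_jp_j^o(A_g)\ge1/(2M^2)$ for some $j$. Put $A=A_g\cap A_{g_j}$. From the test with $g'=g_j$, together with (11) and (12), we get

$$\alpha_jp_j^o(A)\ge\frac1{3M^2},\qquad\int_A|f_g-\alpha_jp_j^o|\le22\kappa.$$

Hence the quadratic polynomial $\ell=\log\big(f_g/(\alpha_jp_j^o)\big)$ satisfies $|\ell|\le CM^2\kappa$ on a set of $p_j^o$-measure at least $1/(6M^2)$.

The Carbery–Wright inequality [3] states that a non-zero quadratic polynomial in a normal vector satisfies $\Pr(|\ell|\le\eta)\le C(\eta/\|\ell\|_2)^{1/2}$. It follows that $\|\ell\|_{L^2(p_j^o)}\le CM^6\kappa$. Expanding the exponential and using (2), we obtain

$$\|f_g-\alpha_jp_j^o\|_1=\alpha_j\int|e^\ell-1|\,p_j^o\le\alpha_j\sum_{r\ge1}\frac{(r\|\ell\|_2)^r}{r!}\le\frac{\alpha_j\varepsilon}{100}.$$

The retained anchors thus fall into $m$ classes, one for each true component. The classes can be computed: the normalized $f_g$ have affinity greater than $1/2$ within a class, and less than $1/2$ between classes. Join type $i$ to a class if the class contains an anchor of type $i$. The anchors $g_i$ show that this bipartite graph has a perfect matching. Find one, and let $\mu_i$ be $\mu_g$ for an anchor $g$ of type $i$ in the class matched to $i$. This completes the proof.

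Three questions are left open. A factor $\log\log m$ separates the exponents of Theorems 1 and 2 when $m$ and $1/\varepsilon$ are polynomial in $n$. Theorem 2 produces an approximate density, rather than means. Finally, Theorem 1 uses heavily overlapping components and an accuracy that tends to zero, so it does not exclude polynomial time for fixed $\varepsilon$ or for polynomially small overlaps.

## Appendix

We now prove Lemma 1. We begin with the mean value property of the heat equation on a "heat ball" (see Fulks [12]), which we verify directly in the form needed. We then pass to an equal-weight formula by a topological argument, in the spirit of Kane's construction of designs [15]. The new requirement is that the formula include the point $(D^{-2},0)$, which lies outside the heat ball and corresponds to a component of undiminished variance.

Let

$$X=\{(y,v):\ 0<v\le1,\ y^2\le v\log(1/v)\}\cup\{(0,0)\}.$$

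This is a compact convex subset of $[-1,1]\times[0,1]$ with non-empty interior. The polynomial $h_j$ has degree at most $j$, and $h_j(\lambda y,\lambda^2v)=\lambda^jh_j(y,v)$ for all real $\lambda$. In particular, $h_1,\dots,h_D$ are linearly independent on $X$ and vanish at the origin.

**Lemma 3:** *Every linear combination $u$ of $h_1,\dots,h_D$ satisfies $\max_Xu\le\Lambda\max_X(-u)$, where $\Lambda=CD^8$.*

**Proof:** Let $W$ have density $w^2\varphi(w)$ on $\mathbb R$, and let $U$ be uniform on $[0,1]$ and independent of $W$. Put $V=Ue^{-W^2}$ and $Y=W\sqrt V$. By a change of variables, $(Y,V)$ has on $X$ the density

$$(2\pi)^{-1/2}\,y^2\,v^{-3/2}\,e^{y^2/(2v)}\ \ge\ y^2/3.$$

We claim that $Eh_j(Y,V)=0$ for $j\ge1$. By homogeneity, this expectation is a multiple of

$$\int w^2\,h_j(w,1)\,e^{-(j+1)w^2/2}\,dw,$$

which vanishes for odd $j$ by symmetry. For even $j$, the generating function gives

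$$\int h_j(w,1)\,e^{-w^2/(2\tau)}\,dw=\sqrt{2\pi}\,(j-1)!!\;\tau^{1/2}(\tau-1)^{j/2}.$$

The derivative of the right side vanishes at $\tau=1/(j+1)$, and differentiating the left side there proves the claim.

Let $A=\max_X|u|$. We may suppose that $u(z_0)=A$ for some $z_0\in X$, since otherwise there is nothing to prove. By Markov's inequality, a polynomial of degree at most $D$ that is bounded by $A$ on $[0,1]$ has derivative bounded by $2D^2A$. Applying this on segments issuing from $z_0$, we find that $u\ge A/2$ on the subset $z_0+(X-z_0)/(4D^2)$ of $X$.

This subset contains a disc of radius $c/D^2$, so it has probability at least $cD^{-8}$. Since $Eu(Y,V)=0$, we conclude that $cAD^{-8}\le\max_X(-u)$, as required.

**Proof of Lemma 1:** Put $h=(h_1,\dots,h_D)$. Choose $z_1,\dots,z_D\in X$ to maximize $|\det(h(z_1),\dots,h(z_D))|$, and express all vectors in the basis $b_i=h(z_i)$. By Cramer's rule, the coordinates of $h(z)$ lie in $[-1,1]$ for every $z\in X$.

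Put $\delta=D^{-2}$. The segment $\{\delta\}\times[\delta,1/e]$ lies in $X$. Each coordinate of $h(\delta,v)$ is therefore a polynomial in $v$, of degree at most $D$, which is bounded by 1 on $[\delta,1/e]$. By the extremal property of the Chebyshev polynomial $T_D$, its absolute value at $v=0$ is at most

$$T_D(1+8\delta)\le e^{4D\sqrt\delta}=e^4<55.$$

Lemma 3, applied to $-u$, shows that no linear functional strictly separates $-b_i/\Lambda$ from $h(X)$. Thus each $-b_i/\Lambda$, and hence also $-(b_1+\dots+b_D)/(\Lambda D)$, lies in the convex hull of $h(X)$. Write the latter vector as a convex combination of $D+1$ points of $h(X)$. Multiply the coefficients by $\Lambda D(3D+56)$, and round them down to integers.

The result is a sum of at most $CD^{10}$ points of $h(X)$, each coordinate of which is within $D+1$ of $-(3D+56)$. Adding $h(\delta,0)$, we obtain a vector $-t^*$ with

$$2D\le t_i^*\le4D+112,\qquad i=1,\dots,D.$$

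It remains to write $t^*$ as a sum of points of $h(X)$. For $t\in[0,\infty)^D$, define

$$\Gamma(t)=\sum_{i=1}^D\Big\{\lfloor t_i\rfloor\,b_i+h\big((t_i-\lfloor t_i\rfloor)z_i\big)\Big\}.$$

This is a sum of at most $\sum_i(t_i+1)$ points of $h(X)$. It is continuous in $t$, because $h(0)=0$ and $h(z_i)=b_i$. Moreover, every coordinate of $\Gamma(t)-t$ is at most $2D$ in absolute value.

The map $t\mapsto t^*+t-\Gamma(t)$ therefore sends the cube $\max_i|t_i-t_i^*|\le2D$, which lies in $[0,\infty)^D$, into itself. At a fixed point given by Brouwer's theorem, $\Gamma(t)=t^*$, and this sum has $O(D^2)$ terms.

We now have a list of at most $CD^{10}$ points, consisting of $(\delta,0)$ and points of $X$, over which $h$ sums to zero. Since $h_j(-y,v)=(-1)^jh_j(y,v)$, the same is true of its mirror image. Joining the two lists and reordering proves the lemma.
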